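# Multi-page Menus in the Cascade Model with Arbitrary Browsing Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study revenue maximization in a multi-page cascade model where the customer follows a random route through the $m$ slots. The distribution of the route is arbitrary, but does not depend on the menu. Each item is judged at most once, and slots may be left empty at no cost in patience. When every route covers all the slots, we give a randomized polynomial-time approximation scheme. It extends the scheme of Kempe and Mahdian from a constant number of slates read top-down to any number of slates read in any order. When routes may omit slots, the best polynomial-time approximation factor is $\Theta(\log m)$, unless P = NP. We also prove that product placement under multinomial logit choice, with arbitrary browsing and repeated products allowed, is NP-hard to approximate within $\Omega(\log m/(\log\log m)^2)$. The known $O(\log m)$ guarantee for that problem is therefore nearly optimal.**

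***Keywords*—recommender system, cascade model, slated cascade model, product placement, approximation scheme, hardness of approximation**

## I. Introduction

An item on a menu earns revenue, but it also removes customers who might have bought something else. The cascade model [1], [15] describes this externality. When all customers read the slots in the same order, and quitting depends only on the item just seen, an index rule gives the best ordering.

Customers do not all read in the same order. Dhingra, Verma, Reiffers-Masson and Kavitha [9] consider a multi-page menu in which the customer may jump within a page. They derive a two-level index rule for top-down browsing, and show that a top-down optimum remains optimal when jumps are rare enough. How rare they must be depends on the instance. This leaves open how well a menu can be designed when browsing is far from top-down.

We answer this question for arbitrary route distributions, in the model below. Variation in the *order* of the slots does not prevent near-optimal design. Variation in *which* slots are visited costs a logarithmic factor.

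**Our model:** Each page displays items of one class. The customer follows a random route, and may buy or quit at each displayed item. The route need not be Markovian, and may move back and forth between pages. Two conventions differ from [9]. The designer may omit items and leave slots empty, and a customer who has rejected an item does not reconsider it. Our results do not cover compulsory display or fresh purchase attempts on repeated visits.

**Organization and Main Results:** Section II describes the model. Section III gives a randomized approximation scheme for routes that cover every slot, and a perturbation bound that is uniform over instances. Section IV gives matching logarithmic upper and lower bounds for general routes. Section V carries the lower bound over to placement under multinomial logit (MNL) choice. Section VI concludes, and the proofs are in Section VII.

**Related Work:** The closest algorithmic result is due to Kempe and Mahdian [15]. In their slated cascade model, slates are visited in a random order and each slate is read top-down. They give an approximation scheme for a constant number of slates. Theorem 1 removes both the bound on the number of slates and the top-down assumption, and it respects the class constraint of [9]. Other work keeps a common reading order and makes the browsing depth random [3], [8].

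El Housni and Udwani [12] allow an arbitrary distribution over the set of visited locations. They obtain an $O(\log m)$ approximation for MNL choice, among other models, and show that this factor is tight for their algorithm. They also note that the MNL problem is NP-hard. To our knowledge, a constant factor had not been ruled out for it. Their algorithm repeats products, which our menus do not allow.

Several ideas in our proofs come from earlier work. Discarding the tail of a cascade is used in [15]. Enumerating samples and then rounding an assignment program follows [4]; see also [6] for samples of dimension-independent size. Lemma 10 is a variant of the rounding results in [4], [7]. Our reductions combine geometric price scales, as in [2], with constraint gadgets in the style of [11], [13].

## II. Menu of Menus with Arbitrary Browsing

There are $n$ items, partitioned into classes, and $m$ slots, partitioned into pages.

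**Menu:** A menu $\Pi$ is a set of item–slot pairs in which no item or slot appears twice. The items on a page must belong to one class, and the displayed items of a class must be on one page. Every subset of a menu is a menu. With one class and one page, the class constraint is vacuous.

**Arbitrary Browsing:** A *route* $\omega$ is a non-empty sequence of distinct slots. It is drawn from a distribution that does not depend on $\Pi$. The customer follows $\omega$, passing over empty slots. On finding item $i$ in slot $s$:

(i) With probability $\beta_i$, the customer buys the item, pays $w_i\ge0$ and leaves.

(ii) Otherwise, the customer quits with probability $\gamma_{is}$ and continues with probability $1-\gamma_{is}$.

The customer also leaves when the route ends. Page-dependent quitting probabilities are a special case of (ii).

**Expected revenue:** For a pair $a=(i,s)$, let
$$r_a=\beta_iw_i,\qquad q_a=\beta_i+(1-\beta_i)\gamma_{is},\qquad h_a=r_a/q_a .$$
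We assume $q_a>0$. The ratio $h_a$ is the index of [9], [15]. The expected revenue is
$$f(\Pi)=\mathbb E_\omega\sum_{a\in\Pi\text{ on }\omega} r_a\prod_{b\in\Pi\text{ before }a}(1-q_b),\qquad f^*=\max_\Pi f(\Pi).\tag{1}$$
Equivalently, make each pair $a$ *active* independently with probability $q_a$. Then $f(\Pi)$ is the expected index of the first active pair on the route, taken as zero if there is none. An $\alpha$-approximation returns a menu with revenue at least $f^*/\alpha$.

**Visibility:** Let $\rho=\min_s\mathbb P(s\in\omega)$. Browsing is *exhaustive* if $\rho=1$. Customers may still leave early through (i) and (ii). The slated cascade objective has the form (1) with exhaustive browsing. (A value $q_a=0$ there can be replaced by $\varepsilon/m$, losing at most an $\varepsilon$ fraction of revenue.)

**Page-by-page Browsing:** We also consider a variant with a page-turn penalty, as in [9]. The customer reads all the pages, one at a time, in a random order. All slots of each page are read, in a random order independent of the order of the pages. In addition to (i) and (ii), the customer quits with probability $\gamma_0$ on finishing a non-empty page. Empty pages are skipped.

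**Input:** All data are rational. Unless stated otherwise, the routes and their probabilities are listed explicitly.

## III. Menu of Menus with Exhaustive Browsing

**Theorem 1. [Approximation scheme]** Fix $\varepsilon>0$, and suppose that browsing is exhaustive or page-by-page. There is a randomized polynomial-time algorithm that returns a menu $\Pi$ with
$$\mathbb E f(\Pi)\ge(1-\varepsilon)f^*.$$
It needs only independent samples of the route. ♢

*Proof:* Appendix (VII-A). ■

**Algorithm Explanation:** Call $z_a=r_a+q_a$ the *weight* of a pair. After prices are rescaled, some near-optimal menu has bounded total weight. It therefore has only a bounded number of heavy pairs and heavy pages, which can be guessed.

The other pairs define two measures on the slots, one for stopping and one for revenue. Their effect is determined, up to a small error, by the masses of route prefixes. On average over routes, these masses are reproduced by a sample whose size does not depend on $m$. We guess the sample and then find a menu that matches it.

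**Definition III.1.** For a signed measure $\mu$ on the slots, let
$$\|\mu\|_\omega=\max_{J\text{ a prefix of }\omega}|\mu(J)|,\qquad \|\mu\|=\mathbb E_\omega\|\mu\|_\omega .$$
For a vector $y$ indexed by pairs, let $\mu_y(s)=\sum_iq_{is}y_{is}$ and $\nu_y(s)=\sum_ir_{is}y_{is}$. A set of pairs is identified with its indicator vector.

**Sample-and-Match Algorithm** (parameters $W,\delta,k$). Enumerate all choices of:

- a matching $\mathcal P$ of at most $W/\delta$ classes to pages;
- a menu $H$ of at most $W/\delta$ pairs, whose class–page assignments lie in $\mathcal P$;
- measures $\hat\mu,\hat\nu$, each a sum of at most $k$ point masses of size $W/k$.

For each choice, do the following.

1) Minimize $\|\mu_y-\hat\mu\|+\|\nu_y-\hat\nu\|$ over fractional class–page matchings $x$ and vectors $y\ge0$, subject to
$$\begin{aligned}
&x_{cp}=1 &&\text{for }(c,p)\in\mathcal P,\\
&\textstyle\sum_{s\in p}y_{is}\le x_{cp}\ \ (i\in c),\quad \sum_{i\in c}y_{is}\le x_{cp}\ \ (s\in p)&&\text{for all }(c,p),\\
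&\textstyle\sum_{i\in c,\,s\in p}z_{is}y_{is}\le\delta x_{cp}&&\text{for }(c,p)\notin\mathcal P,\\
&y_{is}=0&&\text{if }z_{is}>\delta\text{ or }H\text{ uses }i\text{ or }s,\\
&z\cdot y\le W.
\end{aligned}\tag{2}$$
For listed routes, this is a linear program of polynomial size.

2) Round $x$ to a matching $X$ by Lemma 10. For $i\in c$ and $s\in p$, put $y'_{is}=y_{is}/x_{cp}$ if $X_{cp}=1$, and $y'_{is}=0$ otherwise.

3) Round the fractional item–slot matching $y'$ to a matching $L'$ by Lemma 10. Record $H\cup L'$.

Return the best recorded menu.

The guarantee degrades continuously when browsing is nearly exhaustive.

**Corollary 2. [Perturbation]** For fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves expected revenue at least $(1-3\sqrt{1-\rho}-\varepsilon)f^*$ on every instance of visibility $\rho$. ♢

The scheme cannot be made fully polynomial.

**Proposition 3.** With exhaustive browsing, finding an optimal menu is NP-hard, even with one class and one page. There is no fully polynomial randomized approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. ♢

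*Proofs:* Appendix (VII-B). ■

## IV. Menu of Menus with Partial Browsing

We now let routes omit slots.

**Theorem 4.** There is a deterministic polynomial-time $O(1+\log\min\{m,1/\rho\})$-approximation for (1). ♢

*Proof:* Appendix (VII-C). ■

The algorithm displays only pairs with comparable indices, or pairs that rarely stop the customer. The next theorem shows that nothing substantially better is possible.

**Theorem 5.** There is an absolute constant $c_0>0$ such that it is NP-hard to approximate $f^*$:

(i) within a factor $c_0\log m$;

(ii) within a factor $c_0\log(1/\rho_0)$ on instances with $\rho\ge\rho_0$, for every sufficiently small fixed $\rho_0>0$.

Both statements hold with one class, one page, all $\beta_i=1$ and all $\gamma_{is}=0$. ♢

*Proof:* Appendix (VII-D). ■

**Remark:** In assortment reductions such as [2], each position in a customer's list has a fixed price. Here any item may go in any slot, and the reduction must survive every rearrangement of the prices. This freedom is also what makes Theorem 4 possible.

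## V. Placement under Multinomial Logit Choice

In the MNL placement problem of [12], product $x$ has price $w_x$ and preference weight $v_x$. Each of $m$ locations holds at most one product, and a product may be repeated. The customer visits a random set of locations, whose distribution does not depend on the placement. If $S$ is the set of distinct products seen, the revenue is
$$\frac{\sum_{x\in S}w_xv_x}{1+\sum_{x\in S}v_x}.\tag{3}$$

**Theorem 6.** There is an absolute constant $c_1>0$ such that MNL placement is NP-hard to approximate within $c_1\log m/(\log\log m)^2$, even when the browsing distribution is listed explicitly. ♢

*Proof:* Appendix (VII-E). ■

Unless P = NP, the $O(\log m)$ factor of [12] is thus within $O((\log\log m)^2)$ of the best possible. For randomized algorithms, the same holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VI. Conclusion

We determined the approximability of cascade menus under arbitrary routes, when empty slots are allowed and each item is judged once. Exhaustive routes admit a randomized approximation scheme. For general routes, a logarithmic factor is achievable, and necessary unless P = NP. Closing the gap for MNL placement remains open, as does learning a near-optimal menu from sessions that reveal only part of each route.

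## References

[1] Aggarwal, G., Feldman, J., Muthukrishnan, S., Pál, M.: Sponsored search auctions with Markovian users. In: WINE (2008)

[2] Aouad, A., Farias, V., Levi, R., Segev, D.: The approximability of assortment optimization under ranking preferences. Operations Research **66**(6) (2018)

[3] Aouad, A., Segev, D.: Display optimization for vertically differentiated locations under multinomial logit preferences. Management Science **67**(6) (2021)

[4] Arora, S., Frieze, A., Kaplan, H.: A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Mathematical Programming **92** (2002)

[5] Arora, S., Sudan, M.: Improved low-degree testing and its applications. Combinatorica **23** (2003)

[6] Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: STOC (2015)

[7] Chekuri, C., Vondrák, J., Zenklusen, R.: Multi-budgeted matchings and matroid intersection via dependent rounding. In: SODA (2011)

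[8] Chen, N., Li, A., Yang, S.: Revenue maximization and learning in products ranking. arXiv:2012.03800

[9] Dhingra, R., Verma, H.S., Reiffers-Masson, A., Kavitha, V.: Multi-page menu recommendation in cascade model with externalities

[10] Dinur, I., Fischer, E., Kindler, G., Raz, R., Safra, S.: PCP characterizations of NP: Toward a polynomially-small error-probability. Computational Complexity **20** (2011)

[11] Dinur, I., Safra, S.: On the hardness of approximating label-cover. Information Processing Letters **89** (2004)

[12] El Housni, O., Udwani, R.: When location shapes choice: Placement optimization of substitutable products. arXiv:2310.08568

[13] Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM **45**(4) (1998)

[14] Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study **8** (1978)

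[15] Kempe, D., Mahdian, M.: A cascade model for externalities in sponsored search. In: WINE (2008)

[16] Koller, D., Megiddo, N.: Constructing small sample spaces satisfying given constraints. SIAM Journal on Discrete Mathematics **7**(2) (1994)

[17] Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: STOC (1997)

## VII. Appendix

### A. Proof of Theorem 1

**Lemma 7.** Let browsing be exhaustive and $0<\tau\le1/2$. Every menu $\Pi$ contains a menu $\Pi'$ with
$$f(\Pi')\ge(1-\tau)f(\Pi),\qquad\sum_{a\in\Pi'}q_a\le\frac1\tau,\qquad\sum_{a\in\Pi'}r_a\le\frac{2f(\Pi')}\tau .$$

*Proof.* Assume $\Pi\neq\emptyset$, and sort it by decreasing index. Let $S$ be the shortest initial segment with $\prod_{a\in S}(1-q_a)\le\tau$, or all of $\Pi$ if there is none. Let $b$ be the last pair of $S$.

Suppose $S\ne\Pi$. If $S$ contains an active pair, the first such pair on the route has index at least that of the first active pair of $\Pi$. Otherwise, an event of probability at most $\tau$, the menu $\Pi$ earns at most $h_b$. Hence $f(\Pi)\le f(S)+\tau h_b$. Since $f(S)\ge(1-\tau)h_b$, we get $f(S)\ge(1-\tau)f(\Pi)$. This also holds when $S=\Pi$.

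The set $S^-=S\setminus\{b\}$ has $\prod_{S^-}(1-q_a)>\tau$. Therefore $\sum_{S^-}q_a\le\ln(1/\tau)$ and $f(S^-)\ge\tau\sum_{S^-}r_a$. Also $f(\{b\})=r_b$. Let $\Pi'$ be the best of $S$, $S^-$ and $\{b\}$. Then $\sum_Sq_a\le1+\ln(1/\tau)\le1/\tau$ and $\sum_Sr_a\le(1+1/\tau)f(\Pi')$. ♢

**Lemma 8.** Let $H\cup L$ and $H\cup L'$ be menus, with $H$ disjoint from $L$ and $L'$. Suppose that $H\cup L$ has weight at most $W$, and that $q_a\le\delta\le1/2$ on $L\cup L'$. Then
$$f(H\cup L)-f(H\cup L')\le\|\nu_L-\nu_{L'}\|+W\big(\|\mu_L-\mu_{L'}\|+\delta\big).$$

*Proof.* Fix $\omega$. Let $A(s)$, $B(s)$ and $B'(s)$ be the products of $1-q_a$ over the pairs before $s$ in $H$, $L$ and $L'$ respectively. The difference of the revenues on $\omega$ is
$$\sum_{s\in\omega}(\nu_L-\nu_{L'})(s)A(s)B'(s)+\sum_{s\in\omega}\nu_{H\cup L}(s)A(s)\big(B(s)-B'(s)\big).$$
The function $AB'$ is non-increasing along $\omega$ and lies in $[0,1]$. By summation by parts, the first sum is at most $\|\nu_L-\nu_{L'}\|_\omega$.

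Let $J$ be the prefix before $s$. Then $B(s)\le e^{-\mu_L(J)}$. Since $\ln(1-q)\ge-(1+\delta)q$ for $0\le q\le\delta$,
$$B'(s)\ge e^{-(1+\delta)\mu_{L'}(J)}\ge e^{-\mu_{L'}(J)}-\delta .$$
So the second sum is at most $W(\|\mu_L-\mu_{L'}\|_\omega+\delta)$. Now average over $\omega$. ♢

**Lemma 9.** Let $\mu\ge0$ have total mass at most $W$. Let $\mu'\ge0$ be a random measure with $\mathbb E|\mu'(J)-\mu(J)|\le\sigma$ for every set $J$ of slots. Then $\mathbb E\|\mu'-\mu\|\le W/b+2b\sigma$ for every integer $b\ge1$.

*Proof.* Fix $\omega$. For each $t=1,\dots,b$, select the longest prefix of $\mu$-mass at most $tW/b$, and the shortest prefix of $\mu$-mass above $(t-1)W/b$ if one exists. Select the empty prefix too. Every prefix lies between two selected prefixes whose $\mu$-masses differ by at most $W/b$. Both measures are non-negative, so $\|\mu'-\mu\|_\omega$ is at most $W/b$ plus the sum of the absolute errors on the selected prefixes. At most $2b$ of these are non-empty. ♢

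**Lemma 10.** There is an absolute constant $C_0\ge1$ with the following property. Given a fractional matching $x$ of a bipartite graph with edge set $E$, and $\delta\in(0,1]$, one can draw in polynomial time a matching $X$ such that $\mathbb EX\le x$, $X_e=1$ whenever $x_e=1$, and
$$\mathbb E|u\cdot(X-x)|\le C_0\delta^{1/3}(1+u\cdot x)\quad\text{for all }u\in[0,\delta]^E .$$

*Proof.* Round all entries down to multiples of $2^{-B}$, where $B=\lceil\log_2|E|\rceil$. This changes $u\cdot x$ by at most $\delta$. Then perform the following step for $\ell=B,\dots,1$, with $k_\ell=\lceil\ell^2\delta^{-1/3}\rceil$.

Call an edge *odd* if its value is an odd multiple of $2^{-\ell}$. At each vertex, pair up the incident odd edges, leaving at most one unpaired. This splits the odd edges into open and closed trails, and the closed trails have even length.

In each trail with more than $k_\ell$ edges, number the edges cyclically from a uniformly random start, and mark those numbered $0,k_\ell,2k_\ell,\dots$. Each edge is marked with probability at most $2/k_\ell$. Lower the marked edges by $2^{-\ell}$. The unmarked edges form maximal runs of at most $k_\ell$ consecutive edges. Along each run add $\pm2^{-\ell}$ alternately, choosing the first sign by an independent fair coin.

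Two paired edges are never both raised. A vertex with an unpaired odd edge has load at most $1-2^{-\ell}$ before the step. So the result is a fractional matching whose entries are multiples of $2^{-(\ell-1)}$. No entry increases in expectation, and entries equal to $0$ or $1$ do not change.

An odd edge has value at least $2^{-\ell}$, so $\mathbb E\sum_{e\text{ odd}}2^{-\ell}u_e\le u\cdot x$. The marked edges therefore change the linear form by at most $2(u\cdot x)/k_\ell$ in expectation. The change caused by the signs has second moment at most
$$\mathbb E\sum_{\text{runs}}\Big(2^{-\ell}\sum_{e\in\text{run}}u_e\Big)^2\le2^{-\ell}k_\ell\,\delta\,(u\cdot x).$$
Summing over the steps gives
$$\mathbb E|u\cdot(X-x)|\le\delta+\delta^{1/3}\sum_{\ell\ge1}\Big(\frac{2\,u\cdot x}{\ell^2}+\ell\,2^{(1-\ell)/2}\sqrt{u\cdot x}\Big),$$
and the series converges. ♢

**Lemma 11.** Fix $W\ge1$ and $\eta\in(0,1]$. For suitable $\delta$ and $k$ depending only on $W$ and $\eta$, Sample-and-Match runs in polynomial time. Its expected revenue is at least $f(\Pi^\circ)-\eta$ for every menu $\Pi^\circ$ of weight at most $W$.

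*Proof.* Set
$$\theta=\frac{\eta}{9W},\quad b=\Big\lceil\frac{2W}\theta\Big\rceil,\quad\sigma=\frac\theta{4b},\quad k=\Big\lceil\frac{W^2}{\sigma^2}\Big\rceil,\quad\delta=\Big(\frac{\sigma}{4C_0W}\Big)^3 .$$
The bound in Lemma 9 is then at most $\theta$, and the number of choices enumerated is polynomial. Every recorded set is a menu: $X$ contains $\mathcal P$, and $L'$ respects $X$ and avoids the items and slots of $H$.

Let $H$ consist of the pairs of $\Pi^\circ$ of weight above $\delta$, and let $L=\Pi^\circ\setminus H$. Let $\mathcal P$ consist of the class–page assignments of $\Pi^\circ$ that carry total weight above $\delta$. This choice of $H$ and $\mathcal P$ is enumerated.

Draw $k$ independent samples, each equal to slot $s$ with probability $\mu_L(s)/W$ and void otherwise. Put mass $W/k$ on each non-void sample. The resulting measure is unbiased, with standard deviation at most $W/\sqrt k\le\sigma$ on every set. By Lemma 9, some enumerated $\hat\mu$ has $\|\hat\mu-\mu_L\|\le\theta$. Likewise some $\hat\nu$ has $\|\hat\nu-\nu_L\|\le\theta$.

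For this choice, $L$ and the class–page matching of $\Pi^\circ$ are feasible in (2). So the optimal solution $(x,y)$ has objective value at most $2\theta$.

Take any vector $u$ with $0\le u\le z$. Then
$$u\cdot(y'-y)=\sum_{(c,p)\notin\mathcal P,\ x_{cp}>0}u'_{cp}(X_{cp}-x_{cp}),\qquad u'_{cp}=\frac1{x_{cp}}\sum_{i\in c,\,s\in p}u_{is}y_{is}.$$
By (2), these coefficients satisfy $u'_{cp}\le\delta$ and $\sum u'_{cp}x_{cp}\le W$. For the second rounding, $u\le\delta$ on the support of $y'$, and $\mathbb E[u\cdot y']\le W$. Two applications of Lemma 10 give
$$\mathbb E|u\cdot(L'-y)|\le2C_0\delta^{1/3}(1+W)\le\sigma .$$
Taking $u$ to be $q$ or $r$, restricted to the pairs with slot in a given set, verifies the hypothesis of Lemma 9. Hence $\mathbb E\|\mu_{L'}-\mu_y\|\le\theta$, and the triangle inequality gives $\mathbb E\|\mu_{L'}-\mu_L\|\le4\theta$. The same bounds hold for $\nu$. By Lemma 8, the expected loss is at most $4\theta+W(4\theta+\delta)\le9W\theta=\eta$. ♢

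We now prove the theorem, assuming $\varepsilon\le1/2$. Let $r_{\max}=\max_ar_a$. In both browsing models $f^*\ge r_{\max}$, and the expected revenue of any menu on any fixed route is at most $m\,r_{\max}$. By trying $O(\log m)$ rescalings of the prices, we may assume $1\le f^*\le2$.

There are at most $(n+1)^m$ menus. By Hoeffding's inequality, polynomially many sampled routes estimate all their revenues within $\varepsilon f^*$, with probability at least $1-\varepsilon$. We run Sample-and-Match on the empirical distribution with $\eta=\varepsilon$. It remains to exhibit a near-optimal menu of bounded weight.

*Exhaustive browsing.* Lemma 7 with $\tau=\varepsilon$ gives a menu of weight at most $5/\varepsilon$ and revenue at least $(1-\varepsilon)f^*$.

*Page-by-page browsing.* Add a terminal slot to each page, read last. Give each class a marker item with $r=0$ and $q=\gamma_0$, which must occupy the terminal slot of the page assigned to that class. No other pairs involving markers or terminal slots are allowed. In (2), require the marker pair of $(c,p)$ to have value $x_{cp}$, unless it belongs to $H$. Its value is $X_{cp}$ after step 2, and step 3 preserves it. So Lemma 11 still applies. A page left with only its marker can be emptied without loss.

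For an optimal menu, let $r_p$ be the expected revenue from entering page $p$. Let $q_p$ be the probability of leaving on that page, marker included. This probability does not depend on the order within the page. By the independence assumption, the revenue has the form (1), with the non-empty pages in place of pairs.

Apply Lemma 7 with $\tau=\varepsilon$ to the ordinary items of each page. This keeps at least a $1-\varepsilon$ fraction of $r_p$ and does not increase $q_p$. With the updated $r_p$ and $q_p$, the pairs on page $p$ satisfy
$$\sum r_a\le2r_p/\varepsilon,\qquad\sum q_a\le3q_p/\varepsilon .$$
For the second bound, use $\sum q_a\le1+1/\varepsilon$ if $q_p\ge1/2$, and $\sum q_a\le-\ln(1-q_p)\le2q_p$ otherwise. Now apply Lemma 7 to the pages. The resulting menu has revenue at least $(1-\varepsilon)^2f^*$ and weight at most $11/\varepsilon^2$.

In both cases the expected revenue of the output is at least $(1-O(\varepsilon))f^*$. Rescaling $\varepsilon$ completes the proof. ♢

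### B. Proofs of Corollary 2 and Proposition 3

*Corollary 2.* Put $\tau=\sqrt{1-\rho}$; we may assume $0<\tau\le1/2$. Append the missing slots to each route, and let $f^+\ge f$ be the resulting revenue. Apply Theorem 1 and then the construction of Lemma 7 to $f^+$. This gives a menu $\Pi'$ with $\mathbb Ef^+(\Pi')\ge(1-\tau)(1-\varepsilon)f^*$. Each slot was missing with probability at most $\tau^2$, so
$$f(\Pi')\ge f^+(\Pi')-\tau^2\sum_{a\in\Pi'}r_a\ge(1-2\tau)f^+(\Pi').$$
The two bounds give the claim. ♢

*Proposition 3.* We reduce from the NP-hard problem of deciding whether a bipartite graph contains $K_{k,k}$, with $k\ge2$. The slots are the vertices. Directing the edges from left to right gives a partial order. For every ordered pair $(s,t)$ of distinct slots that is not a directed edge, take a linear extension in which $t$ precedes $s$. The route is uniform over these extensions, of which there are at most $m^2$.

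There are $k$ items of price $2$ and $k$ items of price $1$, all with $\beta_i=1/k$ and no quitting. Let $U\le2$ be the expected highest price of an active item, among all $2k$ items. If the graph contains $K_{k,k}$, placing the expensive items on its left side and the cheap items on its right side earns $U$.

Otherwise, every menu omits an item, or puts a cheap item before an expensive one on some route. The probability that exactly this item, or exactly these two items, are active is at least $k^{-2}(1-1/k)^{2k}\ge1/(16k^2)$. Hence $f^*\le U-1/(16k^2m^2)$. This inverse-polynomial gap proves both claims. ♢

### C. Proof of Theorem 4

For any set $S$ of pairs, let $g(S)$ be the expected largest index among the active pairs of $S$ on the route. The function $g$ is monotone, submodular and computable in polynomial time. On menus, $f\le g$. Moreover, $f(\Pi)\ge g(\Pi)/2$ in each of two cases:

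(a) The indices in $\Pi$ are within a factor $2$ of each other.

(b) $\sum_{a\in\Pi}q_a\le1/2$. Here $f(\Pi)\ge\frac12\sum_{(i,s)\in\Pi}r_{is}\mathbb P(s\in\omega)\ge g(\Pi)/2$.

We can maximize $g$ within a factor $7$ over the menus contained in any given set of pairs. For every unused class and unused page, greedily build a matching of the items of the class to the slots of the page. By the guarantee for greedy submodular maximization over two matroids [14], this obtains at least a third of the best marginal gain for that class and page. Add the best matching found, and repeat until the classes or the pages run out.

To analyze this, charge each filled page of a $g$-optimal menu to the first step that uses that page or its class. Its marginal gain at that step is at most three times the gain of the step. Each step is charged at most twice. By submodularity, the optimum is at most $1+6$ times the value obtained.

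The algorithm runs this procedure on the pairs with index in $[h_a,h_b]$, for all pairs $a,b$. It returns the menu with the largest $f$.

Let $\lambda=\min\{2m^2,8/\rho\}$. We claim that every menu whose indices all exceed $\lambda f^*$ satisfies (b).

- Suppose $\lambda=2m^2$. Some slot is on the route with probability at least $1/m$, so $f^*\ge r_{\max}/m$. Thus $h_a>\lambda f^*$ implies $q_a<1/(2m)$.
- Suppose $\lambda=8/\rho$ and (b) fails. Some sub-menu is then a single pair with $q_a\ge1/4$, or has $\sum q_a\in[1/4,1/2]$. Each of its pairs is reached with probability at least $\rho/2$. It earns more than $\rho\lambda f^*/8=f^*$, a contradiction.

By (1), $f$ is subadditive over the parts of a menu. Split an optimal menu by index. The part with indices at most $f^*/2$ earns at most $f^*/2$. The rest splits into $\lceil\log_2(2\lambda)\rceil$ intervals of ratio at most $2$, and one part with indices above $\lambda f^*$. With $B=1+\lceil\log_2(2\lambda)\rceil$, one of these parts earns at least $f^*/(2B)$.

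On the interval spanned by that part, the algorithm finds a menu with $g\ge f^*/(14B)$. This menu satisfies (a) or (b), so it earns at least $f^*/(28B)$. ♢

### D. Proof of Theorem 5

We use two published results.

*Low-error PCPs* [5], [10], [17]. There is an absolute constant $d$ such that, for every constant $b$, a 3SAT formula of size $N$ can be reduced in polynomial time to a system of constraints on $d$ variables each, over an alphabet $\Sigma$ of size $(\log N)^{O(1)}$. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a $(\log N)^{-b}$ fraction of the constraints.

*Small sample spaces* [16]. Given explicitly listed finite distributions with rational probabilities, one can construct in polynomial time an explicitly listed joint distribution with these marginals, under which every three coordinates are independent.

**Lemma 12.** Given a formula of size $N$ and an integer $2\le D\le(\log N)^{O(1)}$, one can construct in polynomial time a set of *cells*, partitioned into $V$ groups of size at most $A=(\log N)^{O(1)}$, and a listed distribution of sets of cells, called *probes*, such that:

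(i) A probe has at most $DA$ cells, and contains any given cell with probability at most $1/V$.

(ii) If the formula is satisfiable, there is a *transversal*, consisting of one cell from each group, that a probe meets with probability at most $1/D$.

(iii) Otherwise, any set of cells that meets an $\alpha$ fraction of the groups is met by a probe with probability at least $(\alpha-1/D)/(3d)$.

*Proof.* Take a PCP with error at most $D^{-d-1}$. The groups are its constraints, and the cells of a group are the satisfying assignments of that constraint. An *occurrence* is a constraint together with one of its $d$ variable positions.

To draw a probe, let $u$ be the variable of a uniformly random occurrence. Draw $D$ pairwise independent uniform occurrences of $u$. Independently, draw a set $T\subseteq\Sigma$ containing each symbol with probability $1/D$, pairwise independently. The probe consists of the cells of the drawn constraints that give $u$ a value in $T$. By [16], the distribution can be listed in polynomial time.

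Each drawn constraint is marginally uniform, so a union bound gives (i). For (ii), take the cells given by a satisfying assignment. The probe meets them only if the value of $u$ lies in $T$.

For (iii), choose one cell of the set in each group that it meets. Call a value *popular* for $u$ if the chosen cells give it to more than a $1/D$ fraction of all occurrences of $u$. Each variable has fewer than $D$ popular values. Give every variable a uniformly random popular value, if it has one. A constraint whose chosen cell uses only popular values is satisfied with probability at least $D^{-d}$. Such constraints therefore form at most a $1/D$ fraction of all constraints.

Call an occurrence *rare* if its constraint has a chosen cell and that cell gives it an unpopular value. The fraction $\alpha'$ of rare occurrences is at least $(\alpha-1/D)/d$. Let $Z$ count the drawn occurrences that are rare and have their value in $T$. Then $\mathbb EZ=\alpha'$.

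Given that one drawn occurrence is rare, another has the same value with probability at most $1/D$. So two given draws are both counted with probability at most $2\alpha'/D^2$. Hence $\mathbb EZ^2\le3\alpha'$, and Cauchy–Schwarz gives $\mathbb P(Z>0)\ge\alpha'/3$. ♢

**Construction:** Let $2\le R\le\log_2N$ and $D=2R^3$. There are $R$ levels. Level $i$ consists of $4^{R-i}$ copies of the structure of Lemma 12, with one slot per cell. It has $n_i=V4^{R-i}$ groups. For each $i$ there are $n_i$ items of price $2^i$.

An *$i$-probe* is a probe in a uniformly random copy at level $i$. An *$i$-visit* consists of all the slots of a uniformly random group at level $i$. We call both *segments of level $i$*. Each contains a given slot with probability at most $1/n_i$.

With probability $2^{-j}$, for $j=1,\dots,R$, the customer has type $j$. Such a customer makes $(j-i)^2$ $i$-probes for $i=1,\dots,j-1$ in turn, and then one $j$-visit. These segments are three-wise independent. Each is read in a fixed order, and repeated slots are dropped.

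With the remaining probability $2^{-R}$, the customer visits every slot. So $\rho\ge2^{-R}$, and these customers contribute at most $1$ to the revenue. The instance, including its list of routes, is built in polynomial time.

**Satisfiable case:** Put the items of price $2^i$ on the transversals of level $i$. A customer of type $j$ makes at most $R^3$ probes. With probability at least $1/2$, none meets an item and the customer pays $2^j$. Thus $f^*\ge R/2$.

**Unsatisfiable case:** Fix any menu, and let $b_i$ be the probability that an $i$-probe meets an item. By Lemma 12(iii), averaged over the copies, a segment of level $i$ meets an item with probability at most $\alpha_i=3db_i+1/D$.

Let $Y$ be the highest price in such a segment, or zero if it has no item. For every $t>0$, at most $2n_i/t^2$ items have price at least $2^it$. Hence, wherever the items are placed,
$$\mathbb EY\le2^i\int_0^\infty\min\{\alpha_i,2/t^2\}\,dt\le3\cdot2^i\sqrt{\alpha_i}.\tag{4}$$

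Condition on this segment. The customer's probes at levels below $i$ remain pairwise independent, and the expected number of them that meet an item is at least
$$M_i=\sum_{l<i}(i-l)^2b_l .$$
By Chebyshev's inequality, the customer reaches level $i$ with conditional probability at most $\min\{1,1/M_i\}$.

Averaged over types, the number of segments of level $i$ is at most $2^{-i}(1+\sum_{l\ge1}l^22^{-l})=7\cdot2^{-i}$. Using (4) and $R/\sqrt D\le1$,
$$f(\Pi)\le1+21\sum_i\sqrt{\alpha_i}\min\{1,1/M_i\}\le22+21\sqrt{3d}\sum_i\sqrt{b_i}\min\{1,1/M_i\}.$$

For an integer $t\ge0$, list the levels with $b_i\in(2^{-t-1},2^{-t}]$ as $i_0<i_1<\cdots$. Then $M_{i_k}\ge2^{-t-1}\sum_{l\le k}l^2\ge2^{-t}k^3/6$. These levels contribute at most
$$2^{-t/2}\Big(1+\sum_{k\ge1}\min\{1,6\cdot2^t/k^3\}\Big)=O(2^{-t/6})$$
to the last sum. Summing over $t$ gives $f^*=O(1)$, with an absolute constant.

The gap between the two cases is $\Omega(R)$. Since $m\le N^{O(1)}$, taking $R=\lfloor\log_2N\rfloor$ proves (i). Taking $R=\lfloor\log_2(1/\rho_0)\rfloor$ proves (ii). ♢

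### E. Proof of Theorem 6

**Construction:** Put
$$R=\Big\lfloor\frac{\log N}{\log\log N}\Big\rfloor,\qquad L=\lceil\log_2R\rceil,\qquad M=6dR^3,\qquad D=2MR .$$
Apply Lemma 12 with this $D$, and let $K=RMDA$. Then $K=(\log N)^{O(1)}$, so $K^R=N^{O(1)}$.

For $i=1,\dots,R$, there are $K^i$ products of *grade* $i$, each with price $2^i$ and preference weight $K^{-i}$. Each grade has total preference weight $1$. Level $i$ is one copy of the structure of Lemma 12, with every cell replaced by a block of $K^i$ locations.

With probability $2^{-j}$ the customer has type $j$, and makes one $j$-visit and $M$ probes at every level $i\le j-L$. These segments are pairwise independent. With the remaining probability $2^{-R}$ the customer visits all locations, contributing at most $1$. The instance has polynomial size.

**Satisfiable case:** Fill each transversal block of level $i$ with all the products of grade $i$, and leave the other blocks empty. With probability at least $1-MR/D=1/2$, a customer of type $j$ sees exactly the products of grade $j$, and (3) equals $2^j/2$. The optimum is at least $R/4$.

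**Unsatisfiable case:** Fix a placement. First delete, from each level $i$, all products of grade above $i$. Each has $w_xv_x\le(2/K)^{i+1}$. A customer of type $j$ visits at most $MDAK^i$ locations at level $i\le j$, and none at higher levels. So for this customer, the deletion lowers (3) by at most
$$\sum_{i\le j}MDAK^i(2/K)^{i+1}\le4\cdot2^j/R .$$
The total loss over all types is at most $4$. From now on, level $i$ holds only grades at most $i$.

Call a product *frequent at level $i$* if an $i$-visit contains it with probability at least $2/R$. Let $\ell(x)$ be the first level at which $x$ is frequent, or $\infty$ if there is none. The grade of $x$ is at most $\ell(x)$. Define
$$\theta_i=2^{-i}\sum_{x:\,\ell(x)=i}w_xv_x,\qquad\Theta_i=\sum_{l\le i}\theta_l,$$
with $\Theta_i=0$ for $i\le0$. Then $\theta_i\le2$ and $\Theta_i\le\sum_{x:\,\ell(x)\le i}v_x$.

Consider a customer of type $j$ and a product $x$ with $\ell(x)\le j-L$. By Lemma 12(iii), each probe at level $\ell(x)$ contains $x$ with probability at least $1/(3dR)$. By Chebyshev's inequality, all $M$ probes miss it with probability at most $3dR/M=1/(2R^2)$.

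All products together have preference weight $R$. By Markov's inequality, the missed products with $\ell(x)\le j-L$ have total preference weight at most $1/2$, except with probability $1/R$. Outside this exceptional event, the denominator of (3) is at least $(1+\Theta_{j-L})/2$.

Three parts of this customer's expected revenue are small:

- The exceptional event contributes at most $2^j/R$.
- Products seen in probes have price at most $2^{j-L}$, and contribute at most $2^j/R$.
- Products seen in the visit but not frequent at level $j$ contribute at most $(2/R)\sum_{i\le j}2^i\le4\cdot2^j/R$.

All other products seen have $\ell(x)\le j$. Summing over types, the total revenue is at most
$$O(1)+\sum_j2^{-j}\,\frac{2\sum_{i\le j}2^i\theta_i}{1+\Theta_{j-L}}\le O(1)+4\sum_i\frac{\theta_i}{1+\Theta_{i-L}} .$$
The levels with $\Theta_i\le4L$ contribute at most $4L$ to the last sum. The other levels have $\Theta_{i-L}\ge\Theta_i-2L\ge\Theta_i/2$, so they contribute at most
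$$2\sum_i\frac{\theta_i}{1+\Theta_i}\le2\ln(1+2R).$$

The optimum is therefore $O(\log R)$. Since $m\le N^{O(1)}$, the gap between the two cases is $\Omega(R/\log R)=\Omega(\log m/(\log\log m)^2)$. ♢
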